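# Exact Convex Relaxation of Optimal Power Flow in Hybrid Transmission Grids With Injection Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hotz and Utschick showed that the semidefinite relaxation of the optimal power flow (OPF) problem is exact if the AC lines of a grid form a spanning tree, all other lines are high-voltage direct current (HVDC) lines, and every bus can absorb unlimited power. In this paper, unlimited absorption is confined to a subset of the buses, which may be empty, while the other buses satisfy local conditions on their data. In particular, no injection or voltage bound has to be omitted in a shunt-free grid with a uniform R/X ratio and a common upper voltage limit. The relaxation is then exact with fixed loads, curtailable generators and converters of finite rating, and binding voltage, angle, and transfer limits. There is no restriction on the size or loading of the grid. The uniform ratio is also proven to be necessary for this guarantee. Current limits are covered only between absorbing buses, and a counterexample shows that they cannot be admitted in general.

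## I. Introduction

Wind and solar generation call for additional transmission capacity, and one way to provide it is to convert AC lines to HVDC. How well the resulting grid is used depends on the solution of the nonconvex OPF problem. Hotz and Utschick [1] connected these two issues. They proved that if the remaining AC lines form a spanning tree, then every optimizer of the semidefinite relaxation has rank 1 and thus solves the OPF problem globally.

Their theorem requires that no bus has a lower bound on its active or reactive injection. Hence, any load may be oversupplied and any generator may act as an unlimited sink. The bounds are included in the later works [2], [3], but exactness is then conditional on the optimal nodal prices avoiding certain subspaces. Some condition must be expected, since AC feasibility is NP-hard even on trees [4].

The conditions known for radial AC grids are of three kinds, cf. the survey [5]. The first omits injection bounds at the ends of every line [6], [7], [8]. The second requires that the upper voltage limits do not bind, or shrinks the feasible set to this effect [9], [10]. A uniform R/X ratio appears in [9] as a special case of this kind. The third admits two-sided active power bounds at fixed voltage magnitudes, with partial results for variable magnitudes [11]. Recently, Dai [12] combined the first two kinds region by region, using certificates evaluated at a Karush-Kuhn-Tucker (KKT) point. None of these gives an a priori guarantee when loads are fixed, all generators have bounded capability regions, and variable voltages may reach both of their limits.

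The closest result of that type concerns pure DC networks. Gan and Low [13] proved exactness for uniform upper voltage limits and negative injection lower bounds, and the idea of pairing these two hypotheses is theirs. The difficulty in a hybrid grid is that there are two coupled commodities. AC lines decouple in a frame rotated by the impedance angle, whereas costs, minimum outputs, and HVDC flows refer to unrotated active power.

### A. Contributions and Outline

Sections II to IV describe the model, the constraints, and the OPF problem. Section V proves the main result, Theorem 1. It contains the theorem of [1] as the case in which all buses absorb, and it extends to the case in which none does. The proof weights the nodal power balances according to the signs of the rotated nodal prices, which bounds the total relaxation error by zero. Section VI shows that the guarantee without absorbing buses holds if and only if the R/X ratio is uniform, and gives counterexamples for five further requirements. Section VII applies the result to the test system of [1], and Section VIII concludes.

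### B. Notation

The imaginary unit is $\mathrm i$, and $u^*$ is the complex conjugate of $u$. The complex plane carries the real inner product $\langle u,w\rangle=\operatorname{Re}(u^*w)$. Complex powers are written as $S=P+\mathrm iQ$. For Hermitian $W$, $W\succeq0$ and $W\succ0$ denote positive semidefiniteness and definiteness. The step function $\chi$ is given by $\chi(t)=1$ for $t\le0$ and $\chi(t)=0$ for $t>0$.

## II. System Model

### A. Architecture

The grid has a set $\mathcal V$ of at least two buses. The AC branches $k=\{n,j\}\in\mathcal E$ form a spanning tree. The DC branches $l\in\mathcal D$ are directed and may connect the buses arbitrarily.

### B. Electrical Model

*1) AC branches:* Branch $k$ has the series admittance $y_k=1/(r_k+\mathrm ix_k)$ and, at each end $n$, a shunt admittance $y_{nk}$. As in [1], $r_k>0$, $x_k\ge0$, and $|y_{nk}|\le|y_k|$.

The model in [1] also has ideal transformers with complex ratios $\rho_{nk}$ at the branch ends. On a tree, they can be eliminated by choosing $t_n\neq0$ with $\rho_{nk}t_n=\rho_{jk}t_j$ for all $k=\{n,j\}$ and dividing the voltage at bus $n$ by $t_n$. This multiplies the admittances of each branch by a common positive factor. All data below refer to the normalized grid.

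For bus voltages $V_n$, let $W_{nj}=V_nV_j^*$ and $v_n=W_{nn}$. The impedance angle $\zeta_k=\arg(r_k+\mathrm ix_k)\in[0,\pi/2)$ defines the orthonormal frame

$$a_k=e^{\mathrm i\zeta_k},\qquad b_k=-\mathrm ia_k=\sin\zeta_k-\mathrm i\cos\zeta_k ,$$

which is familiar from droop control [14]. The power sent from bus $n$ into the series element is

$$S_{nj}=y_k^*(v_n-W_{nj})=|y_k|\big[(v_n-\operatorname{Re}W_{nj})\,a_k+(\operatorname{Im}W_{nj})\,b_k\big].\tag{1}$$

*2) DC branches:* Branch $l$ carries the flow $p_l\ge0$ with loss factor $\eta_l\in[0,1)$. It injects $\hat S_l=-p_l+\mathrm i\hat q_l$ at its source bus $\hat n(l)$ and $\check S_l=(1-\eta_l)p_l+\mathrm i\check q_l$ at its destination bus $\check n(l)$. The sum of these injections at bus $n$ is $S_n^{\rm DC}$.

*3) Buses:* Bus $n$ has a fixed load $S_n^{\rm L}$, a generation $S_n^{\rm G}$, and a net shunt admittance $\tilde y_n$, which includes the adjacent branch shunts. Its power mismatch is

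$$R_n=\sum_{j:\{n,j\}\in\mathcal E}S_{nj}+\tilde y_n^*v_n+S_n^{\rm L}-S_n^{\rm G}-S_n^{\rm DC}.\tag{2}$$

## III. System Constraints

### A. Operating Limits

*1) Bus voltages:* $\underline V_n^2\le v_n\le\bar V_n^2$, where $0<\underline V_n\le\bar V_n<\infty$.

*2) AC branches:* Branch $k=\{n,j\}$ may carry any of the following limits, all of which are polyhedral in $W$.

- A *current limit* at end $n$ reads $|y_k+y_{nk}|^2v_n+|y_k|^2v_j-2\operatorname{Re}\big((y_k+y_{nk})y_k^*W_{nj}\big)\le\bar I_{nk}^2$.
- A *drop limit* bounds $v_j/v_n$.
- An *angle limit* confines $W_{nj}$ to $\{te^{\mathrm i\delta}:t\ge0,\ \underline\delta_k\le\delta\le\bar\delta_k\}$, where $\underline\delta_k\le0\le\bar\delta_k$ and $\bar\delta_k-\underline\delta_k<\pi$.
- A *transfer limit* bounds $|\langle b_k,S_{nj}\rangle|=|y_k||\operatorname{Im}W_{nj}|$ from above.

The first three cover the limits of [1] after normalization. The fourth is close to an active power limit, since $\langle b_k,S\rangle\approx0.995P-0.1Q$ for $r_k/x_k=0.1$.

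*3) DC branches:* $0\le\underline p_l\le p_l\le\bar p_l<\infty$. Each terminal either injects no reactive power, as in [1], or is a voltage source converter (VSC). The injection of a VSC lies in a disk $|S|\le\bar S$ with $0<\bar S<\infty$.

*4) Generation:* $S_n^{\rm G}$ lies in a nonempty closed convex set $\mathcal G_n\subseteq\mathbb C$. A bus without a generator has $\mathcal G_n=\{0\}$.

### B. Requirements

Three types of buses are distinguished. In [1], all buses are of the first type.

**Definition 1.** Bus $n$ is *absorbing* if $\mathcal G_n-d\subseteq\mathcal G_n$ whenever $\operatorname{Re}d\ge0$ and $\operatorname{Im}d\ge0$.

**Definition 2.** Bus $n$ is *compensated* if $\mathcal G_n=\{S:\underline P_n\le P\le\bar P_n\}$ with $\underline P_n\le P_n^{\rm L}$, and $\operatorname{Re}\tilde y_n\ge0$.

**Definition 3.** Bus $n$ is *homogeneous* if the following hold.

1. All AC branches at $n$ have the same impedance angle $\zeta$, and hence the same frame $a,b$, and $\tilde y_n=0$.
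2. The load satisfies $\langle a,S_n^{\rm L}\rangle\ge0$ and $\langle b,S_n^{\rm L}\rangle\ge0$.
3. All DC terminals at $n$ are VSCs.
4. The set $\mathcal G_n$ is *curtailable*. This means that $0\in\mathcal G_n\subseteq\{P\ge0\}$ and that, for every $S\in\mathcal G_n$ with $P>0$ and every $u\in\{a,b\}$ with $\langle u,S\rangle>0$, there is a $t>0$ with $S-tu\in\mathcal G_n$.

**Remark 1.** For $r/x=0.1$, item 2 admits all power factors from 0.996 leading to 0.1 lagging. Item 4 holds for $\{0\}$ and for

$$\{0\le P\le\bar P,\ |S|\le\bar S\},\tag{3}$$

because a small step along $-u$ decreases $|S|$ and does not increase $P$. For $x>0$, it also holds for

$$\{0\le P\le\bar P,\ \underline Q\le Q\le\bar Q-\kappa P\}\tag{4}$$

if $\bar Q\ge0$, $\kappa\ge r/x$, and $\underline Q\le-(r/x)\bar P$. Indeed, neither $-a$ nor $-b$ increases $Q+\kappa P$, only $-a$ decreases $Q$, and $Q=\underline Q$ implies $\langle a,S\rangle\le0$.

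**Definition 4.** The grid is *admissible* if its buses can be split into a set $\mathcal A$ of absorbing buses and a set $\mathcal B$ of compensated or homogeneous buses, either of which may be empty, such that the following hold.

- **(C1)** If $k=\{n,j\}\in\mathcal E$ and $n\in\mathcal B$, then $\bar V_n\ge\bar V_j$. Moreover, $k$ has no current or drop limit, and its angle limits, if any, lie in $[-\pi/2,\pi/2]$.
- **(C2)** If $k=\{n,j\}\in\mathcal E$, $n\in\mathcal B$, and $j\in\mathcal A$, then $\mathcal G_j-tb_k\subseteq\mathcal G_j$ for all $t\ge0$.
- **(C3)** If DC branch $l$ has a terminal in $\mathcal B$, then $\underline p_l=0$.

For example, (C2) holds for $\mathcal G_j=\{P\le\bar P,\ Q\le\bar Q-\kappa P\}$ with $\kappa\ge r_k/x_k$. All conditions are local and independent of the costs, and (C1) to (C3) are void if $\mathcal A=\mathcal V$.

## IV. Optimal Power Flow

### A. Objective and Problem

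The objective is $f=\sum_nc_n(P_n^{\rm G})$, where each $c_n:\mathbb R\to\mathbb R$ is convex and strictly increasing. Let $\omega$ collect $W$, the generation, and the DC variables. Let $\mathcal X$ be the closed convex set of all $\omega$ that satisfy $W\succeq0$ and the limits of Section III-A. The OPF problem is

$$\min_{\omega\in\mathcal X}\ f(\omega)\quad\text{subject to}\quad R_n(\omega)=0\ \ \forall n\in\mathcal V,\qquad\operatorname{rank}W=1.\tag{5}$$

The problem of [1] results from $\mathcal G_n=\{P\le\bar P_n,\ Q\le\bar Q_n\}$ at every bus. Its loss term equals total generation minus total load. Up to a constant, its objective is therefore $f$ with $c_n(P)=(w\gamma_n+\tilde\gamma)P$, where $w\gamma_n\ge0$ and $\tilde\gamma>0$ are the weights used there. Positive lower voltage limits are assumed here, as in [2].

### B. Convex Relaxation

Without the rank constraint, (5) becomes the convex problem

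$$\min_{\omega\in\mathcal X}\ f(\omega)\quad\text{subject to}\quad R_n(\omega)=0\ \ \forall n\in\mathcal V.\tag{6}$$

An optimizer of rank 1 solves (5), and the voltages follow by factoring $W$. Part of the main result uses Slater's condition.

**Assumption 1.** Problem (6) has a feasible point with $W\succ0$ at which every injection that is confined to a nonpolyhedral set lies in the relative interior of that set.

In the setting of [1], this follows from the strict feasibility assumed there [1, Th. 1].

## V. Exactness of the Relaxation

**Theorem 1.** Let the grid be admissible and let (6) be feasible. Then (6) has an optimizer of rank 1, so (5) is feasible and has the same optimal value. If Assumption 1 holds, every optimizer of (6) has rank 1.

For $\mathcal A=\mathcal V$, the last statement is the theorem of [1]. If all buses are compensated, Theorem 1 gives exactness with two-sided active power bounds, variable voltages, and arbitrary R/X ratios. If all buses are homogeneous, every bound can be finite.

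**Corollary 1.** Consider a grid with a uniform R/X ratio, zero net shunts, and a common upper voltage limit. Let the loads satisfy item 2 of Definition 3, and let the generators be of the form (3) or (4). Let the DC branches have VSC terminals and $\underline p_l=0$. Then the conclusions of Theorem 1 hold for all lower voltage limits, transfer limits, and angle limits within $\pm\pi/2$.

The proof of Theorem 1 separates the Lagrangian into the generators, the DC branches, and the AC subgrid. Each part yields a sign condition, and the power balance then leaves no room for a relaxation error.

### A. Mathematical Preliminaries

The relaxation error of branch $k=\{n,j\}$ is $\Delta_k=\sqrt{v_nv_j}-|W_{nj}|$. It is nonnegative if $W\succeq0$. The following facts are standard.

**Lemma 1.** Any values $v_n>0$ and $W_{nj}=W_{jn}^*$, $\{n,j\}\in\mathcal E$, with all $\Delta_k\ge0$ extend to a matrix $W\succeq0$. If all $\Delta_k=0$, every such extension has rank 1.

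*Proof:* Root the tree and take orthonormal vectors $e_n$. Set $g_n=\sqrt{v_n}\,e_n$ at the root and $g_j=(W_{jn}/v_n)g_n+(v_j-|W_{nj}|^2/v_n)^{1/2}e_j$ for each child $j$ of a bus $n$. Their Gram matrix is an extension. If all $\Delta_k=0$, the Gram vectors of any extension are parallel along every branch, and hence all parallel. ∎

For nodal prices $\lambda_n\in\mathbb C$, let $L(\omega,\lambda)=f(\omega)+\sum_n\langle\lambda_n,R_n(\omega)\rangle$.

**Definition 5.** A pair $(\omega,\lambda)$ is an *equilibrium* if $\omega$ minimizes $L(\cdot,\lambda)$ over $\mathcal X$ and there is an $\varepsilon\ge0$ with $R_n(\omega)=\varepsilon\lambda_n$ for all $n$.

**Lemma 2.** Under Assumption 1, every optimizer of (6) belongs to an equilibrium. If (6) is merely feasible, some optimizer is a limit of points that belong to equilibria.

*Proof:* See Appendix A. ∎

### B. Sufficient Condition for Rank-1 Solutions

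Fix an equilibrium of an admissible grid. Since $\mathcal X$ is a product set, $S_n^{\rm G}$ maximizes $\langle\lambda_n,S\rangle-c_n(P)$ over $\mathcal G_n$.

**Lemma 3.** If $\operatorname{Re}u>0$ and $S_n^{\rm G}-tu\in\mathcal G_n$ for some $t>0$, then $\langle u,\lambda_n\rangle>0$. At a compensated bus, $\lambda_n$ is real.

*Proof:* Optimality gives $t\langle u,\lambda_n\rangle\ge c_n(P_n^{\rm G})-c_n(P_n^{\rm G}-t\operatorname{Re}u)>0$. At a compensated bus, $Q$ is unrestricted, so a maximizer exists only if $\operatorname{Im}\lambda_n=0$. ∎

For a branch $k$ at bus $n$, define the rotated prices

$$\sigma_{nk}=\langle a_k,\lambda_n\rangle,\qquad\tau_{nk}=\langle b_k,\lambda_n\rangle .$$

**Lemma 4.** For every AC branch $k=\{n,j\}$, the following hold.

(a) If $\sigma_{nk}+\sigma_{jk}>0$, then $\Delta_k=0$.

(b) If $k$ has an end in $\mathcal B$, then $(\tau_{nk}-\tau_{jk})\operatorname{Im}W_{nj}\le0$.

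(c) If $n\in\mathcal B$ and $\sigma_{nk}\le0<\sigma_{jk}$, then $v_n\ge v_j$.

*Proof:* See Appendix B. ∎

Part (a) is the mechanism behind [1], [6], [7], [8]. It suffices there because Lemma 3 gives $\sigma_{nk}>0$ at absorbing buses. In $\mathcal B$, the signs of the prices are not known in advance.

### C. Fulfillment of the Rank-1 Condition

Since $a_k,b_k$ are orthonormal, $1=\operatorname{Re}(a_k)a_k+\operatorname{Re}(b_k)b_k$. Keeping only the components whose price is nonpositive gives

$$\Phi_k(\lambda)=\sum_{u\in\{a_k,b_k\}}\chi(\langle u,\lambda\rangle)\operatorname{Re}(u)\,u.\tag{7}$$

As $\operatorname{Re}u\ge0$ for both $u$, this function has two properties. First, $\langle\Phi_k(\lambda),\lambda\rangle\le0$. Second, $\Phi_k(\lambda)=\chi(\lambda)$ for real $\lambda$, regardless of the impedance angle.

Define the weights $\phi_n=0$ for $n\in\mathcal A$ and $\phi_n=\Phi_k(\lambda_n)$ for $n\in\mathcal B$, where $k$ is any AC branch at $n$. The choice of $k$ is irrelevant, because either all these branches share one frame or $\lambda_n$ is real. By (2),

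$$\sum_{n\in\mathcal V}\langle\phi_n,R_n\rangle=\sum_{k\in\mathcal E}T_k^{\rm AC}+\sum_{n\in\mathcal V}T_n^{\rm bus}+\sum_{l\in\mathcal D}T_l^{\rm DC},\tag{8}$$

where

$$\begin{aligned}
T_k^{\rm AC}&=\langle\phi_n,S_{nj}\rangle+\langle\phi_j,S_{jn}\rangle,\qquad k=\{n,j\},\\
T_n^{\rm bus}&=\langle\phi_n,\ S_n^{\rm L}+\tilde y_n^*v_n-S_n^{\rm G}\rangle,\\
T_l^{\rm DC}&=-\langle\phi_{\hat n(l)},\hat S_l\rangle-\langle\phi_{\check n(l)},\check S_l\rangle .
\end{aligned}$$

**Theorem 2.** In every equilibrium of an admissible grid,

$$T_k^{\rm AC}\ge\operatorname{Re}(y_k)\Delta_k,\qquad T_n^{\rm bus}\ge0,\qquad T_l^{\rm DC}\ge0$$

for all $k\in\mathcal E$, $n\in\mathcal V$, and $l\in\mathcal D$.

*Proof:* See Appendix C. ∎

*Proof of Theorem 1:* In every equilibrium, Theorem 2 and (8) give

$$0\le\sum_k\operatorname{Re}(y_k)\Delta_k\le\sum_n\langle\phi_n,R_n\rangle=\varepsilon\sum_n\langle\phi_n,\lambda_n\rangle\le0.\tag{9}$$

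Since $\operatorname{Re}y_k>0$, all $\Delta_k$ vanish. This property is preserved under limits, so Lemmas 1 and 2 yield both claims. ∎

For a given regular instance, equal ratios and zero shunts need to hold only approximately.

**Corollary 2.** Let the grid be admissible, with $\langle a,S_n^{\rm L}\rangle>0$ at the homogeneous and $P_n^{\rm L}>\underline P_n$ at the compensated buses of $\mathcal B$. Let (6) be feasible for all loads in a neighborhood of the given ones. Then every optimizer has rank 1 after any sufficiently small change of the admittances $y_k$ and $\tilde y_n$ in (1) and (2), with $\mathcal X$ kept fixed.

*Proof:* See Appendix D. ∎

## VI. Necessity of the Requirements

The tolerance in Corollary 2 depends on the instance. A guarantee for all instances requires exactly equal ratios.

**Theorem 3.** Fix an AC tree with $x_k>0$ for all $k$, no shunts, and a common upper voltage limit. The following are equivalent.

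1. All AC branches have the same R/X ratio.
2. Problems (5) and (6) have the same optimal value for all lower voltage limits, nonnegative real loads, generators of the form (3) with positive linear costs, and DC branches with VSC terminals and $\underline p_l=0$.

*Proof:* Corollary 1 shows that 1 implies 2. For the converse, see Appendix E. ∎

The next examples each violate one other requirement. In each of them, (6) is feasible and (5) is not, so the conclusion of Theorem 1 fails. The first and third are variants of known two-bus examples, cf. [5], [11].

The grid is the path 1–2 or 1–2–3 with impedances $z=e^{\mathrm i\pi/3}$, and $|V_1|=1$. Unless stated otherwise, there are no loads, shunts, or generators, and the other voltage magnitudes lie in $[1/2,1]$.

*1) Unequal upper voltage limits:* Let $\mathcal G_1=\mathbb C$ and $\bar V_2=0.9$. In (5), no current flows, so $V_2=V_1$ violates the limit. In (6), take $v_2=W_{12}=0.81$.

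*2) Shunt:* Let $\mathcal G_1=\mathbb C$ and $\tilde y_2=0.1\mathrm i$. In (5), $|V_2|=1/|1+z\tilde y_2|>1$. In (6), take $v_2=1$ and $W_{12}=1+z\tilde y_2$.

*3) Minimum output above the local load:* Let $\mathcal G_1=\{P=0.1\}$ on two buses. In (5), bus 2 cannot take this power. In (6), take $v_2=W_{12}=0.8$.

*4) Current limit:* Let $\mathcal G_1=\mathcal G_3=\mathbb C$ and $|V_3|=0.9$, and limit the current on $\{2,3\}$ to $0.01$. In (5), this current is $|V_1-V_3|/2\ge0.05$. In (6), take $v_2=W_{12}=W_{23}=0.81$.

*5) Region (4) with $\kappa=0$:* On three buses, let $\mathcal G_1=\{0\le P\le1,\ -1\le Q\le0\}$, $S_1^{\rm L}=0.1+0.1\mathrm i$, $\mathcal G_2=\{0\le P\le1\}$, and $|V_2|=1$. In (5), write $W_{12}=e^{\mathrm i\theta}$ with $|\theta|\le\pi$. Bus 1 needs $\operatorname{Im}S_{12}<0$, which forces $0<\theta<\pi/3$. Then $P_2^{\rm G}=1/2-\cos(\pi/3-\theta)<0$, which is not allowed. In (6), take $W_{12}=e^{\mathrm i\pi/6}$ and $v_3=W_{23}=1/4$. This gives $S_1^{\rm G}\approx0.6-0.034\mathrm i$ and $P_2^{\rm G}=7/8-\sqrt3/2>0$.

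## VII. Example

The five-bus hybrid grid of [1] has $r/x=0.1$ on all AC lines and the upper voltage limit 1.1 p.u. at all buses. Its minimum outputs and minimum DC flows are zero, and its loads satisfy item 2 of Definition 3. Its generators have $\bar P=210,\ 520,\ 600$ MW and $\underline Q=-155,\ -390,\ -450$ MVAr, so $\underline Q\le-0.1\bar P$.

Corollary 1 applies after four changes:

- the line charging is canceled by fixed reactors;
- the DC terminals are VSCs;
- the upper reactive limits are derated by $0.1P$;
- the current and drop limits are replaced by angle or transfer limits.

The relaxation then solves the OPF problem with all loads served exactly and all generator bounds enforced. This holds at every load level for which it is feasible.

## VIII. Conclusion

The hybrid architecture admits an exact convex relaxation without unlimited absorption at every bus. Local conditions on the data suffice. For a uniform R/X ratio, they allow all injection and voltage bounds to be finite and binding, and no other shunt-free tree of lossy inductive lines offers this guarantee for all instances. The result does not cover current or drop limits next to nonabsorbing buses, and current limits there can destroy exactness. An explicit value for the tolerance in Corollary 2 remains open.

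## Appendix A: Proof of Lemma 2

A convex program with finite optimal value and affine constraints has Lagrange multipliers if some feasible point lies in the relative interior of its domain [15, Th. 28.2]. Apply this with the semidefinite cone and the nonpolyhedral injection sets as the domain. Under Assumption 1, the multipliers of $R_n=0$ then form an equilibrium with every optimizer, with $\varepsilon=0$.

Now let (6) be feasible. The matrix $W$ and the DC variables are bounded on $\mathcal X$. By (2), $S_n^{\rm G}+R_n$ is therefore bounded, and convexity gives $f\ge-C(1+\|R\|)$ on $\mathcal X$ for some constant $C$. Hence, for each $\varepsilon>0$, the function $f+\|R\|^2/(2\varepsilon)$ has a minimizer $\omega_\varepsilon$ on $\mathcal X$.

By first-order optimality, $\omega_\varepsilon$ minimizes $L(\cdot,\lambda)$ for $\lambda=R(\omega_\varepsilon)/\varepsilon$, so it belongs to an equilibrium. Moreover,

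$$f(\omega_\varepsilon)+\|R(\omega_\varepsilon)\|^2/(2\varepsilon)\le f(\omega)$$

for every feasible $\omega$. As $\varepsilon\to0$, it follows that $R(\omega_\varepsilon)\to0$ and that $\omega_\varepsilon$ stays bounded. Every limit point is feasible and optimal. ∎

## Appendix B: Proof of Lemma 4

By (1), the part of $L$ that depends on $W$ is

$$\begin{aligned}
\Lambda=\sum_{k=\{n,j\}}|y_k|\big[&\sigma_{nk}v_n+\sigma_{jk}v_j-(\sigma_{nk}+\sigma_{jk})\operatorname{Re}W_{nj}\\
&+(\tau_{nk}-\tau_{jk})\operatorname{Im}W_{nj}\big]+\sum_n\langle\lambda_n,\tilde y_n^*\rangle v_n .
\end{aligned}$$

By Lemma 1, the equilibrium minimizes $\Lambda$ over all values $v_n$, $W_{nj}$ that satisfy $\Delta_k\ge0$ and the voltage and AC branch limits.

(a) If $\Delta_k>0$, increase $\operatorname{Re}W_{nj}$ slightly. Voltage, drop, and transfer limits are unaffected. The angle limit remains satisfied, since its sector is a convex cone containing 1. The current limits remain satisfied, since

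$$\operatorname{Re}\big((y_k+y_{nk})y_k^*\big)\ge|y_k|^2-|y_{nk}||y_k|\ge0$$

at either end. But $\Lambda$ decreases, a contradiction. This argument applies to every minimizer of $\Lambda$.

(b) By (C1), replacing $W_{nj}$ with its real part is feasible. This changes $\Lambda$ by $-|y_k|(\tau_{nk}-\tau_{jk})\operatorname{Im}W_{nj}$, which must be nonnegative.

(c) The coefficient of $v_n$ in $\Lambda$ is

$$\sum_{k'\ni n}|y_{k'}|\sigma_{nk'}+\langle\lambda_n,\tilde y_n^*\rangle.\tag{10}$$

Every summand is nonpositive. At a homogeneous bus, this follows from $\sigma_{nk'}=\sigma_{nk}$ and $\tilde y_n=0$. At a compensated bus, $\lambda_n$ is real and nonpositive, and the summands are $\lambda_n\operatorname{Re}y_{k'}$ and $\lambda_n\operatorname{Re}\tilde y_n$.

Suppose that $v_n<v_j$. By (C1), $v_n<\bar V_n^2$, and increasing $v_n$ slightly with all other values fixed is feasible. Thus (10) is zero, so $\sigma_{nk}=0$ and the new point is also a minimizer. At that point $\Delta_k>0$ although $\sigma_{nk}+\sigma_{jk}>0$, which contradicts (a). ∎

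## Appendix C: Proof of Theorem 2

*1) AC branches:* If both ends of $k=\{n,j\}$ are in $\mathcal A$, then $T_k^{\rm AC}=0$, and $\Delta_k=0$ by Lemmas 3 and 4(a).

Otherwise, the weights at both ends are given by $\Phi_k$. For an end in $\mathcal B$, this is the definition. For an end $j\in\mathcal A$, Lemma 3 gives $\sigma_{jk}>0$. Together with (C2), it also gives $\tau_{jk}>0$ if $\sin\zeta_k>0$. Hence $\Phi_k(\lambda_j)=0=\phi_j$. By (1) and (7),

$$\begin{aligned}
T_k^{\rm AC}={}&\operatorname{Re}(y_k)\big[\chi(\sigma_{nk})(v_n-\operatorname{Re}W_{nj})+\chi(\sigma_{jk})(v_j-\operatorname{Re}W_{nj})\big]\\
&+|y_k|\sin\zeta_k\,\big(\chi(\tau_{nk})-\chi(\tau_{jk})\big)\operatorname{Im}W_{nj}.
\end{aligned}$$

The second line is nonnegative by Lemma 4(b), since $\chi$ is nonincreasing. The bracket in the first line is at least $\Delta_k$ in each of three cases.

- If $\sigma_{nk},\sigma_{jk}>0$, it is zero, and $\Delta_k=0$ by Lemma 4(a).
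- If $\sigma_{nk},\sigma_{jk}\le0$, it equals $v_n+v_j-2\operatorname{Re}W_{nj}\ge2\Delta_k$.
- If, say, $\sigma_{nk}\le0<\sigma_{jk}$, then $n\in\mathcal B$ by Lemma 3, and $v_n\ge v_j$ by Lemma 4(c). The bracket equals $v_n-\operatorname{Re}W_{nj}\ge\Delta_k$.

*2) Buses:* For $n\in\mathcal A$, $T_n^{\rm bus}=0$. At a compensated bus, $\phi_n=\chi(\lambda_n)$, so only $\lambda_n\le0$ needs attention. Lemma 3 with $u=1$ then forces $P_n^{\rm G}=\underline P_n$. Therefore $T_n^{\rm bus}\ge P_n^{\rm L}-\underline P_n\ge0$.

At a homogeneous bus, $\tilde y_n=0$, and $\langle\phi_n,S_n^{\rm L}\rangle\ge0$ by item 2 of Definition 3. It remains to show that

$$\langle\phi_n,S_n^{\rm G}\rangle=\sum_{u\in\{a,b\}}\operatorname{Re}(u)\,\chi(\langle u,\lambda_n\rangle)\,\langle u,S_n^{\rm G}\rangle\le0.\tag{11}$$

Let $P_n^{\rm G}>0$. A positive summand requires $\operatorname{Re}u>0$, $\langle u,S_n^{\rm G}\rangle>0$, and $\langle u,\lambda_n\rangle\le0$. Curtailability and Lemma 3 exclude this.

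Let $S_n^{\rm G}=\mathrm iQ$, and write $\lambda_n=\sigma a+\tau b$. Comparison with $0\in\mathcal G_n$ gives $Q\operatorname{Im}\lambda_n\ge0$, where $\operatorname{Im}\lambda_n=\sigma\sin\zeta-\tau\cos\zeta$. The sum in (11) equals

$$Q\sin\zeta\cos\zeta\,\big(\chi(\sigma)-\chi(\tau)\big).$$

It vanishes if $\zeta=0$ or $\chi(\sigma)=\chi(\tau)$. Otherwise, either $\sigma\le0<\tau$, so that $\operatorname{Im}\lambda_n<0$ and $Q\le0$, or $\tau\le0<\sigma$, so that $\operatorname{Im}\lambda_n>0$ and $Q\ge0$. In both cases, (11) holds.

*3) DC branches:* If both terminals are in $\mathcal A$, then $T_l^{\rm DC}=0$. Otherwise, $\underline p_l=0$ by (C3). The variables of the branch maximize $\langle\lambda_{\hat n(l)},\hat S_l\rangle+\langle\lambda_{\check n(l)},\check S_l\rangle$ subject to its limits. The zero point is feasible and satisfies the disk constraints strictly, so the KKT conditions apply.

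Consider a terminal at bus $n$ with injection $S$. Let $\nu\ge0$ be the multiplier of $(|S|^2-\bar S^2)/2\le0$, with $\nu=0$ if the terminal is not a VSC. Define its internal price $\mu=\operatorname{Re}(\lambda_n-\nu S)$, and denote the two internal prices of the branch by $\hat\mu$ and $\check\mu$. The KKT conditions give

$$\lambda_n=\mu+\nu S\ \text{ at a VSC},\qquad p_l>0\ \Rightarrow\ \hat\mu\le(1-\eta_l)\check\mu.\tag{12}$$

Since $\chi$ is nonincreasing, $\chi(t+\nu s)s\le\chi(t)s$ for all real $s,t$. At a homogeneous bus of $\mathcal B$, the terminal is a VSC, so

$$\begin{aligned}
\langle\phi_n,S\rangle&=\sum_u\operatorname{Re}(u)\,\chi\big(\mu\operatorname{Re}u+\nu\langle u,S\rangle\big)\,\langle u,S\rangle\\
&\le\chi(\mu)\sum_u\operatorname{Re}(u)\langle u,S\rangle=\chi(\mu)P .
\end{aligned}$$

At any other bus, Lemma 3 gives $\phi_n=\chi(\operatorname{Re}\lambda_n)=\chi(\mu+\nu P)$, and again $\langle\phi_n,S\rangle\le\chi(\mu)P$. Consequently,

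$$T_l^{\rm DC}\ge p_l\big[\chi(\hat\mu)-(1-\eta_l)\chi(\check\mu)\big].$$

The right-hand side can be negative only if $p_l>0$ and $\check\mu\le0<\hat\mu$, which (12) excludes. ∎

## Appendix D: Proof of Corollary 2

By (8), (9), and Theorem 2, all $T_n^{\rm bus}$ vanish in every equilibrium of the unperturbed grid. Under the strict load inequalities, Appendix C shows that $\sigma_{nk}\le0$ at a bus $n\in\mathcal B$ would give $T_n^{\rm bus}>0$. Thus all $\sigma_{nk}$ are positive in every such equilibrium.

By the feasibility hypothesis, there is a finite set $\mathcal F\subset\mathcal X$ such that the convex hull of $R(\mathcal F)$ has the origin in its interior. For some $\varrho>0$, this hull contains the ball of radius $\varrho$ about the origin under all sufficiently small perturbations.

For such a perturbation, the optimal value is a convex function of the loads that is finite near the given ones. A subgradient $\lambda$ forms an equilibrium with every optimizer $\omega$, with $\varepsilon=0$, and

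$$f(\omega)\le\min_{\mathcal F}L(\cdot,\lambda)\le\max_{\mathcal F}f-\varrho\|\lambda\|.$$

The optimizers are uniformly bounded by (2), and hence so are the prices.

Suppose the claim fails along a sequence of perturbations tending to zero. A subsequence of the corresponding pairs $(\omega,\lambda)$ converges to an equilibrium of the unperturbed grid. Along it, all $\sigma_{nk}$ are eventually positive. Lemma 4(a), whose proof does not use admissibility, and Lemma 1 then give rank 1, a contradiction. ∎

## Appendix E: Proof of Theorem 3

Normalize the upper voltage limit to 1. If the ratio is not uniform, there are adjacent branches $\{1,2\}$ and $\{1,3\}$ with admittances $y,y'$ and impedance angles $0<\zeta<\zeta'$. Choose $0<\bar\theta<\min\{\zeta,\,2(\zeta'-\zeta)\}$ and define the following instance.

- The magnitudes $|V_1|=|V_2|=1$ are fixed, and all other lower voltage limits are $1/2$.
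- Bus 1 has $\mathcal G_1=\{P\ge0,\ |S|\le\bar S\}$ with $\bar S=2|y|\sin(\bar\theta/2)$ and the cost $\gamma P$, $\gamma>0$.
- Bus 2 has the real load $D=2|y|$, the region $\mathcal G_2=\{P\ge0,\ |S|\le2D\}$, and the cost $P$.
- There are no other loads or generators, no DC branches, and no branch limits.

For $W_{12}=e^{\mathrm i\theta}$ with $|\theta|\le\pi$, (1) gives

$$S_{12}(\theta)=2|y|\sin(\theta/2)\,e^{\mathrm i(\zeta+\theta/2-\pi/2)},\qquad P_{21}(\theta)=|y|\big(\cos\zeta-\cos(\zeta-\theta)\big).$$

The function $P_{21}$ is strictly decreasing on $[-\bar\theta,\zeta]$.

In (5), every bus other than 1 and 2 has nonzero voltage and zero injection, so it injects no current. On a tree, only $\{1,2\}$ can then carry current. The rating at bus 1 forces $|\theta|\le\bar\theta$, so the optimal value is at least $D+P_{21}(\bar\theta)$.

In (6), set $v_3=W_{13}=1-t$ for a small $t>0$. Then $S_{31}=0$ and $S_{13}=ty'^*$. For each remaining bus $j$, with neighbor $m$ on its path to $\{1,2,3\}$, set $v_j=W_{mj}=v_m$, which gives zero flow. The inner product $\langle S_{12}(\bar\theta),y'^*\rangle$ has the sign of $\sin(\zeta-\zeta'+\bar\theta/2)$ and is thus negative. Hence $|S_{12}(\bar\theta)+ty'^*|<\bar S$ for small $t$.

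By continuity, $S_1^{\rm G}=S_{12}(\theta')+ty'^*$ satisfies the rating for some $\theta'\in(\bar\theta,\zeta)$, and its real part is positive. Also, $S_2^{\rm G}=D+S_{21}\in\mathcal G_2$, since $|S_{21}|\le D$. By Lemma 1, these values define a feasible point of (6). Its cost is at most $\gamma\bar S+D+P_{21}(\theta')$, which is below $D+P_{21}(\bar\theta)$ for small $\gamma$. ∎
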